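# Which Kernels Make Veto-Consensus Learning Tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

A veto-consensus classifier accepts a point when each of M kernel rules accepts it. We determine for which kernels it can be trained, when every rule applies a stationary kernel to its own group of d features. The answer depends on one number Λ, the largest factor by which clipping a function can increase its kernel norm. With two rules, the global optimum can be found in polynomial time if Λ = 1, and training is APX-hard otherwise. If Λ is finite, one quadratic program gives a constant-factor approximation. For radial kernels with decreasing spectrum and Λ = ∞, every constant factor is hard. This is NP-hardness when d ≥ 4, and it follows from the Unique Games Conjecture in the remaining dimensions. For these radial kernels, Λ is finite exactly when the veto rule has a bounded advantage over a linear combination of kernels. So the nonlinear model can be approximated precisely when it gains at most a constant factor. For Matérn kernels the two transitions occur at Sobolev orders 1 and 3/2.

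## 1 Introduction

Linear multiple kernel learning (MKL) is a convex problem (Lanckriet et al. 2004). Nonlinear combinations give up convexity in return for richer classifiers. Zhou, Hu, and Spanos (2016) proposed one such model, Veto-Consensus MKL (VCMKL). Its negative class consists of hidden subgroups, each rejected by a rule with its own kernel. They also proposed to reach the global optimum, for arbitrary kernels, by convex minimization over the subgroup assignments.

That argument does not hold, as Section 3.2 explains. This leaves two basic questions. For which kernels can the model be trained? And for which kernels does it achieve a much better margin than linear MKL?

We answer both questions when the base kernels act on separate feature groups. The answers turn out to be complementary. A veto rule ignores how strongly the other rules accept a point, while a sum of rules does not. If scores can be clipped at small cost in norm, a sum of clipped rules imitates the veto, and convex optimization finds a good classifier. Our main work is the converse. When clipping has unbounded cost, we construct sets of points that are cheap to reject separately and expensive to reject together. These sets give the veto rule an unbounded advantage, and they also make training hard to approximate.

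The resulting boundaries separate familiar kernels. Take two rules with one real feature each. With the Laplace kernel, training is polynomial. With the Gaussian kernel, it is NP-hard within every polynomial factor. With three features per rule, the Laplace kernel is NP-hard within every constant factor.

## 2 Related Work

With linear kernels, VCMKL is the convex polytope machine of Kantchelian et al. (2014). Separation by two hyperplanes is NP-complete (Megiddo 1988; Blum and Rivest 1992). Stronger hardness results are due to Khot and Saket (2011) and Gottlieb et al. (2018), and Patel and Vempala (2026) give a subexponential algorithm under a margin assumption. These works concern linear rules in growing dimension. We fix both the kernel and the dimension, and we know of no earlier classification of this kind.

Our exact algorithm combines classical facts. Norms that decrease under clipping are Dirichlet forms (Beurling and Deny 1959), capacities are submodular (Choquet 1954), and submodular functions have convex extensions (Lovász 1983). Atamtürk and Gómez (2018) use the same sign structure for quadratic programs with indicator variables.

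Submodularity also marks a boundary of tractability for valued constraint satisfaction (Cohen et al. 2006), which suggests the form of our reductions. In that theory the cost functions are given. Here they must be extracted from an arbitrary kernel using only binary labels. Our bound on Λ uses the truncation theorem of Bourdaud and Meyer (1991), nonlinear interpolation (Tartar 1972), and a self-improving weight condition like that of Ariño and Muckenhoupt (1990).

## 3 Problem Formulation

### 3.1 The Kernels and the Clipping Constant

Call a kernel $k(x-y)$ on $\mathbb R^d$ *admissible* if $k$ is continuous and even, $k(0)=1$, $|k(x)|\le C(1+|x|)^{-d-c}$ for some $C,c>0$, and

$$k(x)=\int\sigma(\xi)e^{i\langle\xi,x\rangle}d\xi\qquad\text{with }\sigma>0\text{ everywhere}.$$

The density $\sigma$ is bounded, continuous and integrable. We call the kernel *radial* if, in addition, $\sigma$ is a nonincreasing function of $|\xi|$, and then we also write $\sigma(|\xi|)$. The Gaussian, Laplace and Matérn kernels are radial in this sense.

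The reproducing kernel Hilbert space $\mathcal H$ consists of the real functions $w=\int\hat w(\xi)e^{i\langle\xi,\cdot\rangle}d\xi$ with $\|w\|^2=\int|\hat w|^2/\sigma<\infty$. We use three standard facts (Aronszajn 1950).

- The Gram matrix $K_X$ of a finite set $X$ is positive definite. The least squared norm of a function with values $v$ on $X$ is $v^TK_X^{-1}v$.
- For any function $w$, the supremum of this quantity over its restrictions to finite sets is $\|w\|^2$. It is infinite if $w\notin\mathcal H$.
- For a finite signed measure $\mu$ we have $|\int w\,d\mu|\le\|w\|\,\|\mu\|_*$, where
$$\|\mu\|_*^2=\iint k(x-y)\,d\mu(x)\,d\mu(y)=\int\Big|\int e^{i\langle\xi,x\rangle}d\mu(x)\Big|^2\sigma(\xi)\,d\xi .$$

**Definition 1.** Let $a^+=\max\{a,0\}$ and $T_\beta w=(w+\beta)^+-\beta^+$. The *clipping constant* of the kernel is

$$\Lambda=\sup_{\beta\in\mathbb R,\;0\ne w\in\mathcal H}\frac{\|T_\beta w\|}{\|w\|}\in[1,\infty].$$

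### 3.2 Large Margin Objective

A sample consists of $l$ points $x_i=(x_i^1,\dots,x_i^M)$ with *views* $x_i^m\in\mathbb R^d$. The classes have index sets $I^+$ and $I^-$. Rule $m$ is $f_m$, a function in $\mathcal H$ plus a bias, applied to view $m$. The classifier is the sign of $\min_m f_m$.

We first note two problems with the formulation of Zhou, Hu, and Spanos (2016), using their notation.

- Their objective OPT1 rewards a separate margin $\rho_m$ for each rule. It is unbounded below when $M\ge2$ and $\nu_1>0$. Set all weights to zero, $b_1=\rho_1=t$, and $b_m=\rho_m=0$ for $m\ge2$. All losses vanish and the value is $-\nu_1t$.
- The inner optimum is a minimum of functions affine in the assignment weights $\lambda$, so it is concave in $\lambda$. By duality it equals $-\mathcal J_d(\lambda)$. Training therefore has to maximize the convex function $\mathcal J_d$, which their procedure minimizes.

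We fix all margins at one, as in the ordinary SVM. In terms of the *veto scores* $g_m=(1-f_m)/2$, written as $g_m=w_m+\beta_m$ with $w_m\in\mathcal H$ and $\beta_m\in\mathbb R$, the problem is

$$\mathrm{OPT}=\min\sum_{m=1}^M\|w_m\|^2\quad\text{s.t.}\quad\max_m g_m(x_i^m)\ \begin{cases}\le0,&i\in I^+,\\ \ge1,&i\in I^-.\end{cases}\tag{VC}$$

Rule $m$ *vetoes* a location where $g_m\ge1$.

Let LIN be the optimum when $\max_m$ is replaced by $\sum_m$. This is the SVM with the sum kernel. Learning convex weights for the kernels changes its value by a factor of at most $M$. The *advantage* of VCMKL is the supremum of $\mathrm{LIN}/\mathrm{OPT}$ over samples with $0<\mathrm{OPT}<\infty$.

Algorithms receive the Gram matrices. All hardness results use samples with rational coordinates, and they hold even for estimating the value OPT. We abbreviate the Unique Games Conjecture by UGC.

**Theorem 1 (Classification).** *Fix an admissible kernel and $M\ge2$.*

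1. *If $M=2$ and $\Lambda=1$, then (VC) can be solved with polynomially many arithmetic operations. In every other case it is NP-hard to approximate within some factor $1+c>1$.*
2. *If $\Lambda<\infty$, one convex quadratic program approximates (VC) within $M^2\Lambda^2$, and the advantage is at most $\Lambda^2$.*
3. *If the kernel is radial and $\Lambda=\infty$, the advantage is infinite. Under UGC, (VC) is then NP-hard to approximate within every constant.*
4. *Every radial kernel with $d\ge3$ has $\Lambda=\infty$. For $d\ge4$, the hardness in part 3 holds without UGC.*

Theorem 1 follows from Theorems 2–5 below. Longer proofs are in the Appendix.

## 4 Learning Methods

The case $\Lambda=1$ can be recognized from the Gram matrices.

**Lemma 1.** *We have $\Lambda=1$ if and only if every $K_X^{-1}$ has nonpositive off-diagonal entries. In that case*

$$v^TK_X^{-1}v=\sum_{\{x,y\}\subset X}a_{xy}(v_x-v_y)^2+\sum_{x\in X}a_xv_x^2,\qquad a_{xy},a_x\ge0.\tag{1}$$

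**Theorem 2.** *If $\Lambda=1$ and $M=2$, a global optimum of (VC) can be found with polynomially many arithmetic operations and comparisons.*

*Proof.* Let $X$ be the set of distinct $m$-th views. Add a node whose value is the bias $\beta_m$, joined to each $x$ with weight $a_x$. By (1), the cost of rule $m$ is the energy $E(g)$ of its scores on a graph with nonnegative edge weights.

For $S\subset I^-$, let $c_m(S)$ be the least energy with $g\le0$ on the positives and $g\ge1$ on $S$. Clipping to $[0,1]$ does not increase energy. So the constraints may be taken as equalities, and $c_m(S)$ is found by solving a linear system.

On each edge one checks that

$$E(\max\{g,g'\})+E(\min\{g,g'\})\le E(g)+E(g').$$

If $g$ and $g'$ are feasible for $S$ and $S'$, their maximum is feasible for $S\cup S'$ and their minimum for $S\cap S'$. Hence $c_m$ is submodular, and so is the objective in

$$\mathrm{OPT}=\min_{S\subset I^-}\;c_1(S)+c_2(I^-\setminus S).\tag{2}$$

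A negative point that shares a view with a positive point must be assigned to the other rule. If this happens in both views, the sample is infeasible. After these assignments are fixed, all values are finite, and strongly polynomial submodular minimization (Schrijver 2000) solves (2). ∎

For these kernels a convex problem in the hidden assignments does exist. It is the minimization of the Lovász extension of (2).

**Theorem 3.** *Let QP be the minimum of $\sum_m\|w_m\|^2$ subject to $g_m(x_i^m)\le0$ for all $m$ and $i\in I^+$, and $\sum_mg_m(x_i^m)\ge1$ for $i\in I^-$. If $\Lambda<\infty$, then*

$$\mathrm{LIN}\le\mathrm{QP}\le\Lambda^2\,\mathrm{OPT}.$$

*Multiplying a solution of this program by $M$ gives a feasible solution of (VC) with cost at most $M^2\Lambda^2\,\mathrm{OPT}$.*

*Proof.* The constraints of QP imply those of LIN. If $(g_m)$ solves (VC), the functions $g_m^+=T_{\beta_m}w_m+\beta_m^+$ are feasible for QP. Finally, $\sum_mg_m\ge1$ implies $\max_mMg_m\ge1$. ∎

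**Soft margins.** Suppose the constraints of (VC) are replaced by the penalty

$$C\Big(\sum_{I^+}\max_m g_m^++\sum_{I^-}\min_m(1-g_m)^+\Big),$$

with $C$ part of the input. The factor $M^2\Lambda^2$ still holds. Replace the last loss by its convex upper bound $(1-\frac1M\sum_mg_m)^+$, and evaluate the resulting program at $(Mg_m^+)$. The hardness results also carry over for large $C$. A solution of value $V$ violates each constraint by at most $\eta=V/C$, so $(g_m-\eta)/(1-2\eta)$ is feasible for (VC) when $\eta<1/2$.

## 5 Hardness of Training

### 5.1 Exact Training

Any failure of $\Lambda=1$ yields two points that cost more to veto together than separately.

**Lemma 2 (Weak conflict).** *If $\Lambda>1$, there are a finite set $P$, possibly empty, and distinct points $a,b\notin P$ with the following property. For $S\subset\{a,b\}$, let $c(S)$ be the least $\|w\|^2$ with $w\le-\frac12$ on $P$ and $w\ge\frac12$ on $S$. Then*

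$$\Delta=c(\{a,b\})-c(\{a\})-c(\{b\})+c(\emptyset)>0.$$

**Theorem 4.** *If $\Lambda>1$ and $M\ge2$, or if $M\ge3$, then (VC) is NP-hard to approximate within some factor $1+c>1$.*

### 5.2 Approximate Training

Now let the kernel be radial. For $q\in\{1,2\}$ with $q\le d$, define the following integrals over $\xi\in\mathbb R^q$:

$$F_q(t)=\int_{|\xi|\le t}|\xi|^2\sigma(|\xi|)\,d\xi,\qquad\Theta_q(t)=\frac{t^2F_q(t)}{\int_{|\xi|\le t}|\xi|^4\sigma(|\xi|)\,d\xi}.$$

At spatial scale $1/t$, the ratio $\Theta_q(t)$ compares the cost of a dip in the score with the cost of a slope. The next two lemmas treat the bounded and unbounded cases.

**Lemma 3.** *If $\Theta_q$ is bounded, there are $c>0$ and $\theta\in(d,q+2)$ such that*

$$\sigma(at)\ge c\,a^{-\theta}\sigma(t)\qquad(a\ge1,\ t>0).\tag{3}$$

*If $\Theta_1$ is bounded, then $\Lambda<\infty$.*

**Lemma 4 (Strong conflict).** *Suppose $\Theta_q$ is unbounded. For every $\eta>0$ there is $C_\eta$ such that the following holds for every $Q\ge1$. There exist $u\ge1$ and disjoint finite sets $P,A_0,\dots,A_q\subset\mathbb R^d$, carrying probability measures $\pi,\pi_0,\dots,\pi_q$, such that:*

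1. *For each $j$, some $h_j\in\mathcal H$ with $\|h_j\|^2\le u$ satisfies $h_j\le0$ on $P$ and $h_j\ge1$ on every $A_i$ with $i\ne j$.*
2. *The measure $\mu=\sum_j\pi_j-(q+1)\pi$ satisfies $\|\mu\|_*^2\le1/(Qu)$.*
3. *Some $\psi\in\mathcal H$ with $\|\psi\|^2\le C_\eta u$ satisfies $|\psi-1|\le\eta$ on all these sets.*

Thus all but one of the sets $A_j$ can be vetoed at cost $u$. If $g=w+\beta$ is nonpositive on $P$ and vetoes all of them, then $\int w\,d\mu=\int g\,d\mu\ge q+1$. Whatever the bias, this gives

$$\|w\|^2\ge(q+1)^2Qu.\tag{4}$$

**Theorem 5.** *Let the kernel be radial and $M\ge2$.*

1. *The following are equivalent: $\Lambda=\infty$; $\Theta_1$ is unbounded; the advantage is infinite. They hold whenever $d\ge3$.*
2. *If $d\ge2$ and $\Theta_2$ is unbounded, (VC) is NP-hard to approximate within every constant. This applies whenever $d\ge4$.*
3. *If $\Theta_1$ is unbounded, the same hardness holds under UGC.*

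Smooth kernels admit a stronger result in every dimension.

**Theorem 6.** *If an admissible kernel has $\int|\xi|^8\sigma<\infty$, then for every $M\ge2$ and every constant $a$, (VC) is NP-hard to approximate within $l^a$.*

### 5.3 Standard Kernels

The Matérn kernel of order $s>d/2$ has $\sigma\propto(1+|\xi|^2)^{-s}$, and $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$. The Laplace kernel is the case $s=(d+1)/2$.

**Corollary 1.** *For $M=2$, the Matérn and Gaussian kernels behave as in Table 1.*

Table 1: Training complexity and advantage over linear MKL

| Kernel | Λ | Training | Advantage |
|---|---|---|---|
| Matérn, $s\le1$ | $1$ | polynomial | at most 1 |
| Matérn, $1<s<3/2$ | in $(1,\infty)$ | APX-hard, constant factor achievable | bounded |
| Matérn, $s\ge3/2$ | $\infty$ | every constant factor hard under UGC | infinite |
| Matérn, $s\ge2$, $d\ge2$ | $\infty$ | every constant factor NP-hard | infinite |
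| Gaussian, any $d$ | $\infty$ | every polynomial factor NP-hard | infinite |

## 6 Conclusion and Discussion

We have obtained three results. (1) Exact training is classified for all admissible kernels and every fixed number of rules. (2) Constant-factor approximability is classified for radial kernels, by an explicit condition on the spectrum. (3) Assuming UGC and P ≠ NP, a radial kernel permits such an approximation exactly when linear MKL already matches the veto rule up to a constant.

Several cases remain open. (1) Our reductions use separate feature groups, and they do not classify kernels that all read the same low-dimensional input. (2) Some kernels with $d\le3$ still require UGC, and we have not classified approximability for nonmonotone spectra. (3) Theorem 2 concerns hard margins. We do not know whether it extends to the max-hinge penalty above.

## 7 Appendix

Throughout, $C$ and $c$ denote positive constants that may depend on the kernel.

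### 7.1 Proofs of Lemmas 1 and 2

Call $X$ *good* if $K_X^{-1}$ has nonpositive off-diagonal entries. Write $k_P(y)=(k(x-y))_{x\in P}$. If all sets of size $|P|+1$ are good, then entrywise

$$K_P^{-1}k_P(y)\ge0\ \text{ for all }y,\qquad K_P^{-1}\mathbf 1\ge0.\tag{5}$$

For $y\in P$, the first vector is a coordinate vector. For $y\notin P$, block inversion shows that it is a negative multiple of the off-diagonal part of column $y$ of $K_{P\cup\{y\}}^{-1}$. Integrating over $y$ gives the second inequality, since $\int k=(2\pi)^d\sigma(0)>0$.

*Proof of Lemma 1.* If all sets are good, (5) shows that the row sums of $K_X^{-1}$ are nonnegative, which gives (1). The map $T_\beta$ is 1-Lipschitz and fixes zero, so it does not increase (1). Taking the supremum over $X$ gives $\Lambda=1$.

Conversely, $\Lambda=1$ implies $(v^+)^TK_X^{-1}v^+\le v^TK_X^{-1}v$. Take $v=e_a-\epsilon e_b$ and let $\epsilon\downarrow0$ to get $(K_X^{-1})_{ab}\le0$. ∎

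*Proof of Lemma 2.* Choose a set $X$ of least size that is not good, with $(K_X^{-1})_{ab}>0$. Put $P=X\setminus\{a,b\}$. By minimality, (5) holds for $P$.

Let $D$ be the $2\times2$ Schur complement of $K_P$ in $K_X$. Then $D^{-1}$ is the $\{a,b\}$ block of $K_X^{-1}$, so all its entries are positive. Put $p_y=K_P^{-1}k_P(y)\ge0$. The least squared norm for values $v$ on $P$ and $v_a,v_b$ at $a,b$ is

$$v^TK_P^{-1}v+r^TD^{-1}r,\qquad r_y=v_y-p_y^Tv.$$

For $v\le-\frac12\mathbf 1$, the first term is minimized at $v=-\frac12\mathbf 1$, because $K_P^{-1}\mathbf 1\ge0$. If also $v_y\ge\frac12$, then

$$r_y\ge\rho_y:=\tfrac12(1+p_y^T\mathbf 1)>0,$$

with equality at the same $v$ and $v_y=\frac12$. Hence

$$c(\{y\})=c(\emptyset)+\rho_y^2/D_{yy},\qquad c(\{a,b\})=c(\emptyset)+\rho^TD^{-1}\rho.$$

Since $(D^{-1})_{yy}\ge1/D_{yy}$, we obtain $\Delta\ge2\rho_a\rho_b(D^{-1})_{ab}>0$. ∎

### 7.2 Assembling Samples

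A *block* is a finite subset of $\mathbb R^d$ from a fixed finite list. We build each view from translates of blocks, spaced along one axis. Let $K_0$ be the block-diagonal matrix of their Gram matrices.

Fix $\zeta>0$. By the decay of $k$, a sufficiently large constant spacing gives $(1-\zeta)K_0\preceq K\preceq(1+\zeta)K_0$. By continuity, we can also take all coordinates rational. So, up to a factor arbitrarily close to one, we may use the *ideal cost*. In it each block has its own function $w$, the squared norms add, and the blocks of one view share only the bias.

We use the following operations.

- A location is made *positive* by pairing it, in a positive example, with a positive location of the other view.
- A location is *forced* by pairing it, in a negative example, with a positive location of the other view. Its own rule must then veto it.
- Two sets in different views are *linked* by adding all pairs as negative examples. At least one of the two sets must then be vetoed entirely.
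- A view is *pinned with weight $W$* by adding $W$ positive and $W$ forced singleton blocks. At bias $\beta$ their cost is
$$W\big[(\beta^+)^2+((1-\beta)^+)^2\big]\ge W\big[\tfrac12+(\beta-\tfrac12)^2\big],\tag{6}$$
with equality at $\beta=\frac12$.

Further views can be made constant on the sample, so that their rules veto nothing. Hardness for a given $M$ therefore extends to all larger $M$.

### 7.3 Proof of Theorem 4

For some $\epsilon_0>0$, it is NP-hard to estimate the independence number $\alpha$ of an $n$-vertex cubic graph within $\epsilon_0n$ (Alimonti and Kann 2000).

**The case $\Lambda>1$.** For each edge, put $R$ copies of the block of Lemma 2 in view 1, with $P$ positive. One endpoint owns the copies of $a$ and the other owns the copies of $b$.

For a vertex $v$, let $s_v\ge0$ be the sum over its three edges of $c(\{a\})-c(\emptyset)$ or $c(\{b\})-c(\emptyset)$, according to the point it owns. Give $v$ a set of $\lceil4R(s_v+\Delta/2)\rceil$ singleton blocks in view 2. Link this set to all the locations that $v$ owns. Pin both views with weight $W$.

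First fix both biases at $\frac12$, so that vetoing a singleton costs $\frac14$. A solution must choose a set $Y$ of vertices whose owned locations are vetoed, and veto the singletons of the other vertices. Let $e(Y)$ count the edges inside $Y$. The least cost for this choice is

$$\Phi(Y)=\Phi(\emptyset)+R\Delta\big(e(Y)-|Y|/2\big)-\vartheta(Y),\qquad0\le\vartheta(Y)\le n/4,$$

where $\vartheta$ comes from rounding. Since $\alpha\ge|Y|-e(Y)$, the minimum of $e(Y)-|Y|/2$ is $-\alpha/2$.

Now let the biases vary. For fixed $Y$, the cost of a view without its pins is a nonnegative convex function of $\beta$. On $[0,1]$ it is at most $C_1Rn$, with $C_1$ independent of $R$ and $n$. Its subgradients at $\frac12$ are therefore at most $2C_1Rn$ in absolute value. By (6), moving the bias saves at most $(C_1Rn)^2/W$.

Take $W=\lceil(C_1R)^2\rceil n$. The ideal optimum is then within $3n$ of $\Phi(\emptyset)-R\Delta\alpha/2$. Choose $R$ with $6/(R\Delta)<\epsilon_0/2$. The number $\Phi(\emptyset)$ is explicit and is $O(n)$. So for small enough constants $c$ and $\zeta$, a $(1+c)$-approximation of OPT determines $\alpha$ within $\epsilon_0n$.

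**The case $M=3$.** Discard components equal to $K_4$, and 3-color the graph by Brooks' theorem. In view $m$, place one singleton for each vertex of color $m$, and $n^2$ positive singletons. Each edge gives a negative example consisting of its two endpoints and a positive location in the remaining view.

The vetoed vertices must form a vertex cover. A rule that vetoes $j$ vertices has least cost $jn^2/(j+n^2)$, after optimizing its bias. The ideal optimum is therefore $(1-O(1/n))(n-\alpha)$. ∎

### 7.4 Proof of Lemma 3

Write $F=F_q$, and suppose $\Theta_q\le Q$ with $Q>1$. Put $\lambda=\sqrt{2Q}$. Splitting the denominator of $\Theta_q$ at radius $t/\lambda$ gives

$$F(t)\le Q\big[\lambda^{-2}F(t/\lambda)+F(t)-F(t/\lambda)\big].$$

Equivalently, $(Q-\frac12)F(t/\lambda)\le(Q-1)F(t)$. Thus $F(\lambda t)\ge(1+c)F(t)$ for all $t$. By iteration, there is $\epsilon>0$ with $F(at)\ge c\,a^\epsilon F(t)$ for $a\ge1$.

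Monotonicity of $\sigma$ gives

$$c\,t^{q+2}\sigma(t)\le F(t)\le C\big(F(\lambda t)-F(t)\big)\le C\,t^{q+2}\sigma(t).$$

This proves (3) with $\theta=q+2-\epsilon$. Integrability of $\sigma$ on $\mathbb R^d$ forces $\theta>d$.

Now let $q=1$, and choose $s$ with $\theta<2s<3$. Write $[v]_s^2=\int|\xi|^{2s}|\hat v|^2$. Bourdaud and Meyer (1991) proved that $\|v^+\|_{H^s}\le C\|v\|_{H^s}$ for real $v\in H^s(\mathbb R^d)$ when $0<s<3/2$. Dilation gives $[v^+]_s\le C[v]_s$.

To include the bias, take a smooth compactly supported $\chi\ge0$ that equals one near the origin, and set $\chi_R=\chi(\cdot/R)$. Since $2s>d$, we have $[\chi_R]_s\to0$. The functions $(v+\beta\chi_R)^+-\beta^+\chi_R$ are dominated by $|v|$ and converge to $T_\beta v$ in $L^2$. Fatou's lemma gives

$$[T_\beta v]_s\le C[v]_s\quad\text{uniformly in }\beta.\tag{7}$$

Define $N_t(v)^2=\int|\hat v|^2\min\{1,(|\xi|/t)^{2s}\}$. Let $w\in\mathcal H\subset L^2$, and split it as $w_{\rm lo}+w_{\rm hi}$ at frequency $t$. Using (7), the Lipschitz property of $T_\beta$ and Plancherel's identity,

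$$N_t(T_\beta w)\le t^{-s}[T_\beta w_{\rm lo}]_s+\|\hat w_{\rm hi}\|_2\le CN_t(w).\tag{8}$$

Finally put $\omega=1/\sigma$, a nondecreasing function. By (3),

$$\int_r^\infty(r/t)^{2s}\,d\omega(t)\le\sum_{j\ge0}2^{-2sj}\omega(2^{j+1}r)\le C\omega(r).$$

Hence $\omega(r)$ is within constant factors of $\omega(0)+\int_0^\infty\min\{1,(r/t)^{2s}\}\,d\omega(t)$. It follows that $\|v\|^2$ is within constant factors of

$$\omega(0)\|\hat v\|_2^2+\int_0^\infty N_t(v)^2\,d\omega(t).$$

Together with (8) and $|T_\beta w|\le|w|$, this proves $\Lambda<\infty$. ∎

### 7.5 Proof of Lemma 4

The function $\Theta_q$ is bounded on $(0,1]$, so it takes arbitrarily large values at some $t\ge1$. Fix such a $t$, and put $F=F_q(t)$ and $\delta=\pi/(16t)$. The constants below do not depend on $t$.

**The sets.** Write points as $(x,x')\in\mathbb R^q\times\mathbb R^{d-q}$. Let $e_0,\dots,e_q$ be unit vectors in $\mathbb R^q$ with sum zero and $\langle e_i,e_j\rangle=-1/q$ for $i\ne j$. For a large $L\ge1$, start with

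$$P=\{|x|\le\delta\}\times[-L,L]^{d-q},\qquad A_j=P+(6\delta e_j,0).$$

We pass to finite subsets at the end.

**Property 1.** Consider the vector field

$$V(y)=\int_{|\xi|\le t}\xi\,\sigma(|\xi|)\sin\langle\xi,y\rangle\,d\xi\qquad(y\in\mathbb R^q).$$

By symmetry, $V(y)=\gamma(y)y$ for a scalar function $\gamma$. For $|y|\le8\delta$, the inequality $z\sin z\ge2z^2/\pi$ on $[-\pi/2,\pi/2]$ gives $\gamma(y)\ge2F/(\pi q)\ge F/\pi$. Define

$$G_j(x)=-\langle V(x+\delta e_j),e_j\rangle=-\gamma(x+\delta e_j)\big(\langle x,e_j\rangle+\delta\big).$$

On all our sets $|x+\delta e_j|\le8\delta$. On $P$ we have $G_j\le0$. On $A_i$ with $i\ne j$ we have $\langle x,e_j\rangle\le-2\delta$, so $G_j\ge F/(16t)$. Moreover, $\hat G_j$ is supported on $|\xi|\le t$, where $|\hat G_j|\le|\xi|\sigma(|\xi|)$.

Fix a real function $\chi$ on $\mathbb R^{d-q}$ that is at least one on $[-1,1]^{d-q}$ and has a bounded, compactly supported Fourier transform. If $d=q$, take $\chi=1$. Set

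$$h_j(x,x')=\frac{16t}{F}\,G_j(x)\,\chi(x'/L).$$

This function has the required values. On its spectrum, $\sigma(\xi,\xi')/\sigma(|\xi|)\to1$ uniformly as $L\to\infty$. So for large $L$,

$$\|h_j\|^2\le u:=C_0L^{d-q}t^2/F.$$

Since $F\le t^2\int_{\mathbb R^q}\sigma(|\xi|)\,d\xi\le Ct^2$, we may choose $C_0$ so that $u\ge L^{d-q}\ge1$.

**Property 2.** For the measure on $P$, take a fixed smooth probability density supported in the unit ball, rescale it to radius $\delta$, and multiply by the uniform law on the cube. Let the $\pi_j$ be its translates. Because $\sum_je_j=0$,

$$\Big|\sum_je^{6i\delta\langle\xi,e_j\rangle}-(q+1)\Big|\le C\min\{1,|\xi|^2/t^2\}.$$

The transform of the smooth density decays rapidly. Thus the squared modulus of the transform of $\mu$ is at most

$$C\min\{(|\xi|/t)^4,(t/|\xi|)^4\}\prod_i\operatorname{sinc}^2(L\xi_i'),$$

where $\operatorname{sinc}z=\sin z/z$. Using $\sigma(\xi,\xi')\le\sigma(|\xi|)$ and integrating gives

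$$\|\mu\|_*^2\le CL^{q-d}\Big(t^{-4}\int_{|\xi|\le t}|\xi|^4\sigma(|\xi|)\,d\xi+t^q\sigma(t)\Big).$$

By monotonicity, the second term is at most a constant times the first. Hence $u\|\mu\|_*^2\le C/\Theta_q(t)$. Choose $t$ so that this is less than $1/(2Q)$.

**Property 3.** On our sets, the first $q$ coordinates are at most 2 in absolute value. Take

$$\psi=\prod_i\operatorname{sinc}(\eta'x_i)\prod_i\operatorname{sinc}(\eta'x_i'/L),$$

with $\eta'\le1$ small in terms of $\eta$ and $d$. Then $|\psi-1|\le\eta$ on the sets. Its spectrum lies in the unit cube, where $\sigma$ is bounded below. So $\|\psi\|^2\le C_\eta L^{d-q}\le C_\eta u$.

Finally, approximate the probability measures by finitely supported ones, and replace the sets by these supports. Properties 1 and 3 are inherited. Property 2 persists by continuity of $k$. ∎

### 7.6 Proof of Theorem 5

**Part 1.** An infinite advantage implies $\Lambda=\infty$, by Theorem 3. This implies that $\Theta_1$ is unbounded, by Lemma 3.

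Suppose $\Theta_1$ is unbounded, and take the sets of Lemma 4 with $q=1$. Label $P\times P$ positive, and label $A_0\times A_1$ and $A_1\times A_0$ negative. The rules $g_1=g_2=h_1$ show that $\mathrm{OPT}\le2u$.

For a solution of LIN, average the constraints over these three product sets, using the product measures. This gives $\int w_1\,d\mu+\int w_2\,d\mu\ge2$. Hence $\mathrm{LIN}\ge2/\|\mu\|_*^2\ge2Qu$. Since $Q$ is arbitrary, the advantage is infinite.

The claims about $d\ge3$ and $d\ge4$ follow from the inequality $d<q+2$ in Lemma 3.

**The reduction.** Take a formula with $N$ clauses of $q+1$ literals each. We use the block of Lemma 4, with $P$ positive.

View 1 has one block for each occurrence of a variable $z$. Across these blocks, all copies of $A_0$ are the *locations of $z$*. All copies of $A_1\cup\dots\cup A_q$ are the *locations of $\neg z$*. View 2 has one block for each clause. Its set $A_j$ is linked to the locations of the $j$-th literal of the clause.

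Call a block *full* if all its sets $A_j$ are vetoed. We need two observations.

(a) A truth assignment gives a solution with zero biases. Rule 1 vetoes the locations of the true literals. Rule 2 vetoes the sets linked to false literals. By property 1, each block costs at most $u$, except for the blocks of violated clauses.

(b) If every assignment violates at least $\tau N$ clauses, every solution has at least $\tau N$ full blocks.

To prove (b), mark a literal if rule 1 vetoes all its locations. When exactly one literal of a variable is marked, make it true. Set the other variables arbitrarily. Consider a violated clause. If none of its literals is marked, the links make its own block full. Otherwise one of its variables has both literals marked, and the block of that occurrence is full. Different clauses give different blocks.

**Part 2.** Take $q=2$. It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least $N/10$ clauses (Håstad 2001). In the first case the ideal cost is at most $4Nu$, by (a). In the second it is at least $0.9\,NQu$, by (b) and (4). The constant $Q$ is arbitrary.

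**Part 3.** Take $q=1$. Under UGC, for every small $\epsilon>0$, it is NP-hard to distinguish multigraphs with a cut missing at most a $2\epsilon$ fraction of the edges from those in which every cut misses at least a $\sqrt\epsilon/2$ fraction (Khot et al. 2007; Mossel, O'Donnell, and Oleszkiewicz 2010). Encode each edge by the clauses $z\vee z'$ and $\neg z\vee\neg z'$. The gap becomes $\epsilon N$ against $\sqrt\epsilon N/4$ violated clauses.

Let $U$ be the least cost of a full block at zero bias. It is finite, and $U\ge4Qu$ by (4). We show that a bounded bias cannot reduce this cost by much.

Fix a large $B$, and set $\eta=1/(4B+1)$. Suppose $w+\beta$ makes a block full and $|\beta|\le B$. By property 3, the function $2\big(w+(\beta-\frac14)\psi\big)$ makes it full at zero bias. Therefore

$$\sqrt U\le2\|w\|+2(B+\tfrac14)\sqrt{C_\eta u}.$$

For $Q$ large in terms of $B$, the last term is at most $\sqrt U/2$. Then $\|w\|^2\ge U/16$.

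Set $\epsilon=u/U$, and pin both views with weight $\lceil Nu\rceil$. If some assignment violates at most $\epsilon N$ clauses, (a) gives ideal cost at most

$$3Nu+\epsilon NU+2\lceil Nu\rceil\le8Nu.$$

Suppose instead that every assignment violates at least $\sqrt\epsilon N/4$ clauses. If either bias exceeds $B$ in absolute value, its pins cost at least $NuB^2$. Otherwise (b) gives cost at least

$$\frac{\sqrt\epsilon N}{4}\cdot\frac U{16}\ge\frac{Nu\sqrt Q}{32}.$$

The gap $\frac18\min\{B^2,\sqrt Q/32\}$ can be made arbitrarily large. ∎

### 7.7 Proof of Theorem 6

Take a 3-CNF formula with $N$ clauses, and a small rational $h>0$. All locations lie on the first coordinate axis.

In view 1, each clause has a translate of $\{0,h,2h,3h,4h\}$. The points $h$ and $3h$ are positive, and the other three represent its literals. In view 2, each variable has a translate of $\{0,h^2,2h^2\}$. The middle point is positive, and the other two represent its two literals. Each occurrence of a literal gives a negative example, pairing its location in view 1 with that literal in view 2. Thus $l=O(N)$.

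Suppose the formula is satisfiable. Veto the true literals in view 2 and the false occurrences in view 1. In each group, interpolate the value $-1$ at the positive points and $2$ at the points to be vetoed. This needs a polynomial of degree at most three in $x_1/h$, or of degree one in $x_1/h^2$, with bounded coefficients.

Multiply it by a fixed real function that is at least one near the origin and has a smooth, compactly supported Fourier transform. The product has norm $O(h^{-3})$ and decays as $O(h^{-3}/|x|)$. Space the groups $CNh^{-3}$ apart, so that the other groups change each value by at most one in total. Summing gives a feasible solution, and $\mathrm{OPT}=O(N^2h^{-6})$.

Suppose the formula is unsatisfiable. Every solution then vetoes both literals of some variable, or all three occurrences in some clause. Otherwise, making the literals vetoed by rule 2 true would satisfy the formula.

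So either a second difference of $w_2$ with step $h^2$ is at least 2, or a fourth difference of $w_1$ with step $h$ is at least 8. The squared dual norms of these differences are at most $h^8\int\xi_1^4\sigma$ and $h^8\int\xi_1^8\sigma$. Hence $\mathrm{OPT}=\Omega(h^{-8})$. Taking $h=N^{-\lceil a\rceil-2}$ proves the theorem. ∎

### 7.8 Proof of Corollary 1

If $2s<q+2$, direct integration shows that $\Theta_q$ is bounded. If $2s\ge q+2$, then (3) fails, so $\Theta_q$ is unbounded. For the Gaussian kernel, (3) always fails. It remains to decide when $\Lambda=1$.

For $s=1$, the squared norm is proportional to $\int w^2+|\nabla w|^2$. For $s<1$ we have

$$(1+|\xi|^2)^s=1+c_s\int_0^\infty(1-e^{-\tau|\xi|^2})\,e^{-\tau}\tau^{-1-s}\,d\tau,\qquad c_s>0.$$

This expresses the squared norm as a positive combination of $\int w^2$ and Gaussian averages of $(w(x)-w(y))^2$. In both cases $T_\beta$ does not increase the norm, so $\Lambda=1$.

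For $1<s<3/2$, take nonzero smooth functions $f,g\ge0$ with disjoint compact supports. Their inner product for the seminorm $[\cdot]_s$ is a positive multiple of

$$\frac1{\Gamma(-s)}\iint\frac{f(x)g(y)}{|x-y|^{d+2s}}\,dx\,dy,$$

which is positive (see Musina and Nazarov 2019). After a sufficiently strong common contraction of their supports, $\langle f,g\rangle_{\mathcal H}>0$ as well. For small $\epsilon>0$, the function $w=f-\epsilon g$ has $\|w^+\|=\|f\|>\|w\|$. So $\Lambda>1$. The table now follows from Theorems 2–6. ∎
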